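# Averaged shifted histograms: the cost of finitely many shifts under minimal smoothness

Claude

*Autonomous unpublished manuscript*

We give finite-sample bounds, valid for every mesh origin, on the difference between the integrated mean squared errors of the averaged shifted histogram and its limiting kernel estimator. For densities with one square integrable derivative, in any dimension, they determine this difference to within a factor $1+o(1)$ as the bins shrink, uniformly in the sample size and the number of shifts. For small univariate bins, infinitely many shifts are then strictly best, and with two derivatives every additional shift helps. Neither Sobolev exponent can be lowered. We also correct the remainder in Scott's expansion, and study univariate densities with jumps and the realized error.

*Key words and phrases.* Averaged shifted histogram, integrated mean squared error, binned data, mesh origin, Sobolev space.

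## 1. Introduction

The averaged shifted histogram (ASH) of Scott (1985) is the mean of $m$ histograms with bin width $h$ and origins $\delta=h/m$ apart. It tends to the triangle kernel estimator as $m\to\infty$. In this paper we determine how much is lost by stopping at a finite $m$, and how much smoothness guarantees that there is a loss at all.

### 1.1 Motivation for a sharper theorem

Write $R(g)=\int g^2$. For a density with three square integrable derivatives, Scott's Theorem 1 gives the integrated mean squared error as

$$
\mathrm{IMSE}_m=\frac{2}{3nh}\Big(1+\frac1{2m^2}\Big)-\frac{R(f)}n+\frac{h^2R(f')}{12m^2}+\frac{h^4R(f'')}{144}\Big(1-\frac2{m^2}+\frac3{5m^4}\Big)+\mathcal E, \tag{1.1}
$$

with $\mathcal E=O(h/n+h^5)$. The leading terms favor $m=\infty$. But the remainder does not shrink with $m$. At $h\asymp n^{-1/5}$ it hides every term involving $m$ once $m\gg n^{3/10}$, so (1.1) cannot rank the true errors.

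Assuming one derivative instead of three, we prove that as $h\to0$,

$$
\mathrm{IMSE}_m-\mathrm{IMSE}_\infty=\frac{1+o(1)}{m^2}\Big\{\frac1{3nh}+\frac{h^2R(f')}{12}\Big\}, \tag{1.2}
$$

uniformly in $n$, $m$ and the origin. There is no additive remainder. We also show that under Scott's conditions $\mathcal E=O(h^2/n+h^6)+o(h^4/m^4)$. The last term cannot be improved, so the published bound on $\mathcal E$ can fail for fixed $m$.

### 1.2 Background

Freedman and Diaconis (1981) obtained the leading bias of the ordinary histogram with one derivative. Hjort (1986) extended Scott's expansions to higher dimensions. Jones (1989), Hall and Wand (1996) and Holmström (2000) gave expansions for binned kernel estimators. Bourel, Fraiman and Ghattas (2014) and Hang (2019) studied random meshes, whereas our mesh is fixed.

The closest work is that of Blu and Unser (1999, 2004). They express the error of a shift-invariant approximation or density estimator, *averaged over the origin*, as a Fourier integral. They also show that the origin does not affect the approximation error of band-limited functions. Our term $G$ below comes from such an integral, and we use their band-limiting idea.

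For a fixed origin and $s$ derivatives, Blu and Unser bound the correction to the norm of the bias by $O(\delta^s)$. For the squared bias of the ASH this gives $O\{\delta^s(\delta+h^{\min(s,2)})\}$. That bound needs $s\ge2$ to compare every $m$ with $\infty$, and $s\ge3$ to compare every $m$ with $m+1$. We replace it by $o(\delta^{s+1})$, which is free of $h$. This saves a derivative in both comparisons, and we prove that nothing more can be saved.

## 2. The estimator

### 2.1 Construction and operator form

Let $X_1,\dots,X_n$ be a random sample from $f$. Given an origin $a$, call $[a+k\delta,a+(k+1)\delta)$ the narrow bins. Let $\bar x$ be the midpoint of the narrow bin containing $x$, and put $\gamma(x)=(x-\bar x)/\delta$. With $K_h(x)=h^{-1}(1-|x|/h)_+$, the ASH and its limit are

$$
\hat f_m(x)=\frac1n\sum_i K_h(\bar x-\bar X_i),\qquad \hat f_\infty(x)=\frac1n\sum_iK_h(x-X_i).
$$

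We use four self-adjoint contractions of $L_2$:

- $P$ replaces a function by its mean on each narrow bin.
- $S$ is convolution with $K_\delta$. It is the average of $P$ over $a\in[0,\delta)$.
- $K$ is convolution with $K_h$.
- $Tg(x)=\sum_i\omega_i\,g(x-i\delta)$, where $\omega_i=(m-|i|)_+/m^2$.

The operator $T$ commutes with $P$ and $S$. Since linear interpolation reproduces the triangle, $K=TS$. Thus, with $A=TP$,

$$
E\hat f_m=Af=TPf,\qquad E\hat f_\infty=Kf=TSf .
$$

Also, $A$ is the average of the $m$ projections belonging to the histograms of width $h$, and $K$ is the corresponding average over all origins.

A tilde denotes a Fourier multiplier. With $\psi(u)=(u/\sin u)^2$ we have $\tilde S=1/\psi(\delta t/2)$, $\tilde K=1/\psi(ht/2)$ and

$$
0\le \tilde K\le\tilde T\le1,\qquad 1-\tilde S\le\delta^2t^2/12,\qquad 1-\tilde K\le h^2t^2/12. \tag{2.1}
$$

The series $\psi(u)=1+u^2/3+u^4/15+\cdots$, $|u|<\pi$, has positive coefficients. Since also $\psi(u)\ge u^2$, we have $\psi(u)\ge1+u^2/3$ for all $u$.

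### 2.2 Regularity conditions

Throughout, $f\in L_2$ and $\|\cdot\|$ is the $L_2$ norm. Let $\phi$ be the characteristic function of $f$, and set

$$
d\mu=(2\pi)^{-1}|\phi(t)|^2dt,\qquad \tau(r)^2=\int_{|t|>r}t^2\,d\mu .
$$

We write $f\in H^s$ if $\int|t|^{2s}d\mu<\infty$. For $s\ge1$ this implies $\tau(r)=o(r^{1-s})$. Scott's conditions (C2) amount to $f\in H^3$. Constants in order terms may depend on $f$.

## 3. Integrated mean squared error

**Theorem 1.** *Let $f\in H^1$. For all $n$, $m$, $h$ and $a$,*

$$
\mathrm{IMSE}_m-\mathrm{IMSE}_\infty=\frac1{3nhm^2}+\Big(1-\frac1n\Big)G+\rho, \tag{3.1}
$$

*where $G$ is free of $a$ and $n$, $\rho$ has mean zero over $a$, and*

$$
\frac{\delta^2}{12}R(Kf')\le G\le\frac{\delta^2}{12}R(f'),\qquad
|\rho|\le\frac2{\pi^2}\Big(1+\frac1n\Big)\delta^2\|f'\|\,\tau(\pi/\delta). \tag{3.2}
$$

*As $h\to0$, the following hold uniformly in $n$, $m$ and $a$.*

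*(a) Relation (1.2) is valid.*

*(b) If $f\in H^s$, $s\ge1$, then $\rho=o(\delta^{s+1})$.*

*(c) In (1.1), $\mathcal E=\rho+O(h^2/n)+o(h^4)$ if $f\in H^2$, and $\mathcal E=\rho+O(h^2/n+h^6)$ if $f\in H^3$.*

### 3.1 Integrated squared bias and variance

Since $A^2=PT^2$, the integrated squared bias is

$$
R(f)-2\langle f,PTf\rangle+\langle f,PT^2f\rangle .
$$

For every $y$, $\int K_h(\bar x-\bar y)^2dx=V_m/h$, where

$$
V_m=m\sum\omega_i^2=\frac23\Big(1+\frac1{2m^2}\Big).
$$

The integrated variance is therefore $n^{-1}\{V_m/h-\langle f,PT^2f\rangle\}$. Put $Q=2T-(1-1/n)T^2$, so that $0\le\tilde Q\le1+1/n$. Then

$$
\begin{aligned}
\mathrm{IMSE}_m&=\frac{V_m}{nh}+R(f)-\langle f,PQf\rangle,\\
\mathrm{IMSE}_\infty&=\frac2{3nh}+R(f)-2\langle f,TSf\rangle+\Big(1-\frac1n\Big)\langle f,T^2S^2f\rangle .
\end{aligned} \tag{3.3}
$$

Subtraction gives (3.1), for any $f\in L_2$, with

$$
\rho=\langle f,(S-P)Qf\rangle,\qquad
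G=\int\tilde T^2\tilde S(1-\tilde S)\,d\mu=\int\tilde K^2\{\psi(\delta t/2)-1\}\,d\mu. \tag{3.4}
$$

The first integral and (2.1) give the upper bound on $G$. The second integral and $\psi(u)\ge1+u^2/3$ give the lower bound.

### 3.2 Effect of the origin

Clearly $\rho$ averages to zero over $a$. Split $f=f_<+f_>$ into its parts with frequencies $|t|\le\pi/\delta$ and $|t|>\pi/\delta$. This splitting commutes with $Q$. Lemma 1 of the Appendix gives $\langle f_<,(S-P)Qf_<\rangle=0$, so

$$
\rho=\langle f_>,(S-P)Qf\rangle+\langle f_<,(S-P)Qf_>\rangle .
$$

By the same lemma, each term is at most $\pi^{-2}\delta^2(1+1/n)\|f'\|\tau(\pi/\delta)$ in absolute value. This proves (3.2) and (b).

Part (a) follows because $R(Kf')\to R(f')>0$, $\tau(\pi/\delta)\le\tau(\pi/h)\to0$, and $G/n=O(h^3)/(nhm^2)$.

### 3.3 The remainder in Scott's expansion

By (2.1), both $R(f)-R(Kf)$ and $G$ are $O(h^2)$. Hence

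$$
\mathrm{IMSE}_m=\frac{V_m}{nh}-\frac{R(f)}n+\int\big[(1-\tilde K)^2+\tilde K^2\{\psi(\delta t/2)-1\}\big]d\mu+\rho+O(h^2/n).
$$

Uniformly in $m$, the integrand equals

$$
\frac{\delta^2t^2}{12}+\Big(\frac{h^4}{144}-\frac{h^2\delta^2}{72}+\frac{\delta^4}{240}\Big)t^4+O\{h^4t^4\min(1,h^2t^2)\}.
$$

For $|ht|\le1$ this is Taylor's formula. For $|ht|>1$ the integrand and each displayed term are $O(h^4t^4)$. Integration, with dominated convergence when $f\in H^2$, proves (c) and completes the proof. ∎

The condition $f\in H^1$ is necessary for the difference to be uniformly $O\{1/(nhm^2)+\delta^2\}$. Indeed, if $f\notin H^1$, then $G/\delta^2\ge\frac1{12}\int t^2\tilde K^2d\mu\to\infty$ by Fatou's lemma, while $\rho\ge0$ for some origin.

## 4. Choice of the number of shifts

Let $M_n(m)$ be the infimum of $\mathrm{IMSE}_m$ over $h$ and $a$.

**Theorem 2.** *In each part below, $h_0>0$ and $n_0$ depend only on $f$.*

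*(a) Let $f\in H^1$. If $h\le h_0$, then $\mathrm{IMSE}_\infty<\mathrm{IMSE}_m$ for all $n$, $a$ and finite $m$. If $n\ge n_0$, then $M_n(\infty)<M_n(m)$ for all finite $m$.*

*(b) Let $f\in H^2$. If $h\le h_0$, then $\mathrm{IMSE}_{m+1}<\mathrm{IMSE}_m$ for all $n$ and $m$, whatever the two origins. If $n\ge n_0$, then $M_n(1)>M_n(2)>\cdots$.*

### 4.1 Fixed bin width

By (1.2), the gap in (a) is at least $1/(6nhm^2)$ for small $h$.

For (b), let $\delta=h/m$ and note that $m^{-2}-(m+1)^{-2}\ge3/(4m^3)$. In (3.4), use the monotonicity of $\psi(u)-u^2/3$ on $[0,\pi)$ for $|t|\le\pi/\delta$, and use (2.1) for the remaining $t$. This gives

$$
G_m-G_{m+1}\ge\frac{\delta^3}{16h}\int_{|t|\le\pi/h}t^2\tilde K^2d\mu-\frac{\delta^2}{12}\tau(\pi/\delta)^2 .
$$

The integral tends to $R(f')$. The last term and both values of $\rho$ are $O(\delta^3)$. Therefore

$$
\mathrm{IMSE}_m-\mathrm{IMSE}_{m+1}\ge\delta^3\Big\{\frac1{4nh^4}+\Big(1-\frac1n\Big)\frac{R(f')+o(1)}{16h}-O(1)\Big\}.
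$$

For small $h$ this is at least $1/(8nhm^3)$, for all $n$ and $m$.

### 4.2 Optimal bin width

Poincaré's inequality on each bin of width $h$ gives $\mathrm{IMSE}_m\le1/(nh)+h^2R(f')/\pi^2$. Thus $M_n(m)\to0$ uniformly in $m$. By Lemma 2, for large $n$ all the infima may be restricted to $h\le h_0$. There the two gaps are at least $1/(6nh_0m^2)$ and $1/(8nh_0m^3)$, so the inequalities remain strict on taking infima. ∎

## 5. Rougher densities

### 5.1 Sharpness of the conditions

**Theorem 3.**

*(a) There are a continuous, compactly supported density lying in every $H^s$, $s<1$, and a sequence $n_k\to\infty$, such that $M_{n_k}(m)/M_{n_k}(\infty)\to0$ for every fixed finite $m$.*

*(b) There are a density lying in every $H^s$, $s<2$, widths $h_k\to0$ and integers $m_k$, such that $\mathrm{IMSE}_{m_k}>\mathrm{IMSE}_{m_k-1}$ at $h=h_k$, $a=0$, for every $n$.*

*(c) Let $s>1$, and let $\eta(\delta)>0$ tend to zero with $\delta$. There are a density in $H^s$ and a sequence $\delta_k\to0$ such that, for each fixed $m$, with $h=m\delta_k$ and $a=0$,*

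$$
\rho/\{\delta_k^{s+1}\eta(\delta_k)\}\to\infty\quad\text{uniformly in }n.
$$

Take $s=3$, $\eta(\delta)=\delta^{1/2}$ and $n\ge h^{-4}$ in (c). Theorem 1(c) then shows that $\mathcal E=O(h/n+h^5)$ can fail under (C2). By Theorem 1 that bound does hold in $H^4$. Scott's displayed coefficients are unaffected.

*Proof.* We use the classical gliding hump method, building $f$ as a limit of densities $f_k$. By (3.3) and (3.4), the errors and $\rho$ are Lipschitz in $f$ on bounded subsets of $L_2$, uniformly in $n,m,h,a$. Positive bounds obtained for $f_k$ therefore hold for $f$, up to a factor 2, if all later increments are small enough. We always choose them so.

**Part (a).** Start with a smooth, compactly supported density $f_0$. Given $g=f_{k-1}$, put $r=R(g')$ and $\varepsilon=(k+3)^{-5}$. Take $a=0$ and let $f_k=\kappa*Pg$, where $\kappa$ is a fixed smooth density rescaled to $[-\varepsilon\delta,\varepsilon\delta]$. We let $\delta\to0$ with $k$ fixed.

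The jump of $Pg$ at $i\delta$ is $\int g'(x)(1-|x-i\delta|/\delta)_+dx$. By the Cauchy–Schwarz inequality, the squared jumps sum to at most $\delta r$. Hence

$$
R(f_k-Pg)\le2\varepsilon\delta^2r,\qquad R(f_k')=O(1),\qquad\|f_k-g\|=O(\delta). \tag{5.1}
$$

By interpolation, $f_k-g\to0$ in $H^{1-1/k}$. We may thus make these norms, and the enlargements of the support, summable in $k$. The limit is then a density with the stated regularity.

Let $n=\lceil1/(\varepsilon\delta^3r)\rceil$. For $m\le k$ and $h=m\delta$,

$$
\|(I-A)Pg\|=\|P(I-T)g\|=O(\delta^2).
$$

The integrated variance is at most $1/(n\delta)$, and $\|I-A\|\le1$. So by (5.1), the density $f_k$ has $M_n(m)\le4\varepsilon\delta^2r$ for small $\delta$.

To bound $M_n(\infty)$ below, let $\Pi$ project onto the frequencies $|t|\le\pi/\delta$. Lemma 1 gives $\Pi P\Pi=S\Pi$. Since $g$ is smooth, it follows that $\Pi Pg=g+O(\delta^2)$ in $L_2$. The usual histogram bias formula is $R(Pg-g)\sim\delta^2r/12$. Consequently,

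$$
\|(I-\Pi)f_k\|\ge\delta\sqrt r\,\{12^{-1/2}-\sqrt{2\varepsilon}-o(1)\}\ge\delta\sqrt r/5 .
$$

Below, $c$ denotes positive absolute constants.

- If $h\ge\varepsilon^{1/5}\delta$, then $1-\tilde K\ge c\varepsilon^{2/5}$ for $|t|>\pi/\delta$. The integrated squared bias of $\hat f_\infty$ is then at least $c\varepsilon^{4/5}\delta^2r$.
- If $h<\varepsilon^{1/5}\delta$, its integrated variance is at least $\{2/(3h)-R(f_k)\}/n\ge c\varepsilon^{4/5}\delta^2r$.

Hence $M_n(m)/M_n(\infty)\le 4\varepsilon^{1/5}/c$ for all $m\le k$, which proves (a).

**Parts (b) and (c).** Let $g(x)=(1-\cos x)/(\pi x^2)$ and $w(x)=g(x)\sin x$. Their spectra lie in $[-1,1]$ and $[-2,2]$, and

$$
\langle g',w\rangle=-\tfrac12\int g^2\cos x\,dx=-\frac1{24\pi}.
$$

Put $f_0=g$ and $f_k=f_{k-1}+c_ke_k$, where $e_k(x)=w(x)\sin(2\pi x/\delta_k)$ and $0<c_k\le2^{-k}$. We take $\delta_k$ so small that the spectrum of $e_k$ misses $[-2,2]$ and all earlier spectra. Since $|e_k|\le g$ and $\int e_k=0$, every $f_k$ and their limit are densities.

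Fix $k$ and let $\delta=\delta_k\to0$, with $c_k=o(\delta)$. Put $u=Qf_{k-1}$. Its spectrum lies in a fixed interval and its norm is bounded. By Lemma 1, the value of $\rho$ for $f_k$ is

$$
\rho=2c_k\langle u,(S-P)e_k\rangle+O(c_k^2).
$$

Disjointness of spectra gives $\langle u,Se_k\rangle=\langle u,e_k\rangle=0$. Taylor's formula on each bin gives $u-Pu=\delta\gamma u'+O(\delta^2)$ in $L_2$. Thus

$$
\rho=2c_k\delta\int\gamma(x)\sin(2\pi x/\delta_k)\,u'(x)w(x)\,dx+O(c_k\delta^2+c_k^2). \tag{5.2}
$$

The function $u'w$ is integrable, with spectrum in a fixed interval $[-B,B]$. In (5.2), a factor whose period is below $2\pi/B$ may therefore be replaced by its mean. The mean of $\gamma(x)\sin(2\pi x/\delta)$ is $-1/(2\pi)$. Moreover,

$$
\langle u',w\rangle=\langle Qg',w\rangle=-\frac{1+1/n}{24\pi}+O(h^2),
$$

with an absolute constant, by (2.1). For $h$ below an absolute constant and $\delta$ small, we conclude that

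$$
\rho\ge c_k\delta/300\quad\text{for all }n. \tag{5.3}
$$

For (c), take $c_k=2^{-k}\delta_k^s$. Choose $\delta_k$ so that $\eta(\delta_k)\le4^{-k}$ and (5.3) holds for all $m\le k$. The increments have $H^s$ norm $O(2^{-k})$, and (c) follows.

For (b), first fix a small $h=h_k<\min(1/k,2\pi/B)$. Then let $m\to\infty$, with $\delta=\delta_k=h/m$ and $c_k=\delta^2\log(1/\delta)$. The increment tends to zero in $H^{2-1/k}$, so the limit can be given the stated regularity. With $m$ shifts, (5.3) gives $\rho\ge\delta^3\log(1/\delta)/300$.

With $m-1$ shifts, (5.2) still holds, using the narrow width $h/(m-1)$ and its function $\gamma$. The periodic factor now has period $h$. Its mean is zero, because $m-1$ does not divide $m$ when $m\ge3$. The integral vanishes, and $\rho=o(\delta^3)$.

Finally, the other terms of (3.1) change by $O(\delta^3)$ between $m-1$ and $m$. This is clear for $1/(3nhm^2)$. The contribution of $f_{k-1}$ to $G$ changes by $O(m^{-3})$, since its spectrum is bounded, and the contribution of $c_ke_k$ is $O(c_k^2)$. A sufficiently large $m=m_k$ therefore proves (b). ∎

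### 5.2 Densities with jumps

For discontinuous densities of bounded variation, the ordering in Theorem 2(b) is reversed. Results of the following kind for kernel estimators ($m=\infty$) go back to van Eeden (1985).

**Theorem 4.** *Let $f$ have bounded variation, with jumps $J_i$ at points $z_i$, and suppose $J=\sum J_i^2>0$. For each fixed $m$, $2\le m\le\infty$,*

$$
\sqrt n\,M_n(m)\to2\Big\{\frac J{15}\Big(1+\frac1{2m^2}\Big)\Big(1-\frac1{m^2}\Big)\Big(1-\frac2{3m^2}\Big)\Big\}^{1/2}.
$$

*The limit is strictly increasing in $m$.*

*Proof.* Let $\chi_z=1_{[z,\infty)}$, and let $\theta$ be the fractional part of $(z-a)/\delta$. The function $e_z=\chi_z-A\chi_z$ is the orthogonal sum of $\chi_z-P\chi_z$ and $(I-T)P\chi_z$. The first has squared norm $\delta\theta(1-\theta)$. At $\theta=0$ the second has squared norm

$$
2\delta\sum_{j=1}^{m-1}\Big\{\frac{j(j+1)}{2m^2}\Big\}^2=hb_m,\qquad b_m=\frac1{10}\Big(1-\frac1{m^2}\Big)\Big(1-\frac2{3m^2}\Big).
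$$

In general $P\chi_z$ is a convex combination of two adjacent steps. This lowers the last squared norm by $\theta(1-\theta)\delta(1-2\omega_0+\sum\omega_i^2)$. Hence

$$
R(e_z)=h\{b_m+d_m\theta(1-\theta)\},\qquad d_m=(4m^2-1)/(3m^4).
$$

For $m=\infty$, direct integration gives the same formula with $b_\infty=1/10$ and $d_\infty=0$.

Let $\nu=df$. Then $R(f-Af)=\iint\langle e_y,e_z\rangle\,d\nu(y)\,d\nu(z)$. The integrand is bounded by $2h$ and vanishes for $|y-z|>2h$. The set $0<|y-z|\le2h$ has $|\nu|\otimes|\nu|$ measure $o(1)$. Thus, uniformly in $a$,

$$
\mathrm{IMSE}_m=\frac{V_m}{nh}+h\sum_iJ_i^2\{b_m+d_m\theta_i(1-\theta_i)\}+o(h)+O(1/n).
$$

Nearly optimal widths tend to zero by Lemma 2, so $\liminf\sqrt nM_n(m)\ge2(JV_mb_m)^{1/2}$.

The matching upper bound is immediate for $m=\infty$. For finite $m$ we use Bohr's almost periods. Take $a=0$ and fix $N$ and $\varepsilon$. The curve $\lambda\mapsto(\lambda z_i\bmod1)_{i\le N}$ has a finite $\varepsilon$-net, given by values $\lambda_1,\dots,\lambda_L$. For each $\lambda$, some $j$ therefore puts every $(\lambda-\lambda_j)z_i$, $i\le N$, within $\varepsilon$ of an integer. So a bounded change in $1/\delta$ makes $\theta_i(1-\theta_i)\le\varepsilon$ for $i\le N$. It changes $h=\{V_m/(nJb_m)\}^{1/2}$ by a factor $1+o(1)$. Let $n\to\infty$, and then let $N\to\infty$ and $\varepsilon\to0$.

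For monotonicity, put $x=m^{-2}$. The product of the three factors is $(1-x)(1-x/6-x^2/3)$, which decreases in $x$. ∎

## 6. The realized error

Let $\mathrm{ISE}_m=R(\hat f_m-f)$. Theorem 2 compares expectations. At the usual bin widths, the kernel estimator also wins on the observed sample, with probability tending to one, precisely when $m=o(\sqrt n)$.

**Theorem 5.** *Let $f\in H^2$ and $h\asymp n^{-1/5}$, and let $\Phi$ be the standard normal distribution function. Uniformly in finite $m$ and in $a$,*

$$
\Pr(\mathrm{ISE}_m>\mathrm{ISE}_\infty)-\Phi\Big(\frac{nh^{5/2}R(f')}{4m\sqrt{2R(f)}}\Big)\to0 .
$$

*Proof.* Let $W(x,y)$ be the kernel of $A^2-K^2$, and put $D=A-K$. Then

$$
\Delta:=\mathrm{ISE}_m-\mathrm{ISE}_\infty=\frac1{n^2}\sum_{i,j}W(X_i,X_j)-\frac2n\sum_iDf(X_i).
$$

Since $W(x,x)$ is constant, Hoeffding's decomposition gives

$$
\Delta-E\Delta=\frac2n\sum_i\{\ell(X_i)-E\ell(X_i)\}+\frac2{n^2}\sum_{i<j}W_0(X_i,X_j). \tag{6.1}
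$$

Here $W_0$ is $W$ centered in both arguments, and $\ell=(1-1/n)(A^2-K^2)f-Df$. Put $\sigma^2=2\delta^2R(f)/(9n^2h^3)$, which is of order $\delta^2h^2/n$. Note that $f$ is bounded.

*The linear term.* We have $A^2-K^2=AD+DK$ and $AD=T^2P(I-S)$. Poincaré's inequality gives $\|Dg\|\le2\delta\|g'\|/\pi$. Dominated convergence gives $\|(I-K)f'\|=o(h)$. Hence

$$
\|\ell\|\le\|ADf\|+\|D(I-K)f\|+O(\delta/n)=O(\delta^2)+o(\delta h).
$$

The first term of (6.1) thus has variance $\sigma^2\{O(m^{-2})+o(1)\}$.

*The quadratic term.* Let $L=K_h*K_h$. Then $L'=O(h^{-2})$, $L''=O(h^{-3})$ and $R(L')=2/(3h^3)$. The kernel of $A^2$ is the trapezoidal sum, with step $\delta$, for the integral defining $L(\bar x-\bar y)$. Between nodes the integrand is quadratic, with second derivative $O(h^{-4})$. Therefore

$$
W(x,y)=\delta\{\gamma(y)-\gamma(x)\}L'(x-y)+O(\delta^2h^{-3})\,1_{\{|x-y|\le3h\}}. \tag{6.2}
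$$

In particular $EW^2=O(\delta^2h^{-3})$, and $W-W_0=O(\delta/h)$ uniformly.

By passing to subsequences, we may assume that $m$ is bounded or tends to infinity. Theorem 1 gives $E\Delta\sim\delta^2R(f')/12$, so $E\Delta/\sigma$ is asymptotic to the argument of $\Phi$. For bounded $m$ this ratio diverges and $\operatorname{Var}\Delta=O(\sigma^2)$. Chebyshev's inequality then finishes the proof.

Now let $m\to\infty$. In the integral

$$
\iint\{\gamma(y)-\gamma(x)\}^2L'(x-y)^2f(x)f(y)\,dx\,dy,
$$

replace $f$ by $Pf$ and $L'(x-y)$ by $L'(\bar x-\bar y)$. The error is $O\{h^{-3}(\|f-Pf\|+1/m)\}=o(h^{-3})$. The first factor has mean $1/6$ on each pair of narrow bins. Undoing the replacements, we obtain

$$
EW_0^2\sim\tfrac16\delta^2R(L')R(f)=\delta^2R(f)/(9h^3).
$$

Let $\Gamma(x,y)=E\{W_0(X_1,x)W_0(X_1,y)\}$. Theorem 1 of Hall (1984) applies to symmetric, degenerate, square integrable kernels depending on $n$. It states that $\sum_{i<j}W_0(X_i,X_j)$ is asymptotically normal, with mean zero and variance $n^2EW_0^2/2$, provided

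$$
\{E\Gamma(X_1,X_2)^2+n^{-1}EW_0^4\}/(EW_0^2)^2\to0 .
$$

By (6.2), $EW_0^4=O(\delta^4h^{-7})$ and $\Gamma=O(\delta^2h^{-3})1_{\{|x-y|\le6h\}}+O(\delta^2h^{-2})$. The ratio is therefore $O\{h+1/(nh)\}$. Hence $(\Delta-E\Delta)/\sigma$ is asymptotically standard normal, and the theorem follows. ∎

## 7. Multivariate results and general weights

In $p$ dimensions, take narrow bins with sides $\delta_j=h_j/m_j$ and counts $n_k$. Let $\omega$ be any probability on $\{i\in\mathbb Z^p:|i_j|<m_j\}$ with $\omega_{-i}=\omega_i$. The weighted ASH equals $(n\prod\delta_j)^{-1}\sum_i\omega_in_{k+i}$ on bin $k$. We compare it with the kernel estimator whose kernel interpolates the weights:

$$
K_\omega(x)=\sum_i\omega_i\prod_jK_{\delta_j}(x_j-i_j\delta_j).
$$

Put $v=\sum\omega_i^2/\prod\delta_j-R(K_\omega)$. Let $d\mu=(2\pi)^{-p}|\phi|^2dt$ and $\tau_j(r)^2=\int_{|t_j|>r}t_j^2\,d\mu$.

**Theorem 6.** *Let $f\in H^1(\mathbb R^p)$. For every $n$, mesh and $\omega$, the IMSE of the weighted ASH minus that of the kernel estimator is $v/n+(1-1/n)G+\rho$, where*

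$$
\sum_j\frac{\delta_j^2}{12}R(K_\omega*\partial_jf)\le G\le\sum_j\frac{\delta_j^2}{12}R(\partial_jf),\qquad
|\rho|\le\frac6{\pi^2}\sum_j\delta_j^2\|\partial_jf\|\,\tau_j(\pi/\delta_j).
$$

*For the ordinary ASH, $K_\omega$ is the product triangle kernel. As $\max h_j\to0$, the difference is then*

$$
(1+o(1))\Big[\frac{(2/3)^p}{nh_1\cdots h_p}\Big\{\prod_j\Big(1+\frac1{2m_j^2}\Big)-1\Big\}+\sum_j\frac{h_j^2R(\partial_jf)}{12m_j^2}\Big],
$$

*uniformly in $n$, the $m_j$ and the origin.*

*Proof.* Let $P=\prod P_j$ and $S=\prod S_j$, where the factors act on single coordinates, and define $T$ from $\omega$. Section 3.1 applies, except that now $|\tilde T|\le1$ and $|\tilde Q|\le3$. The bounds on $G$ follow from

$$
1-\prod_j\tilde S_j\le\sum_j(1-\tilde S_j),\qquad \prod_j\tilde S_j^{-1}-1\ge\sum_j(\tilde S_j^{-1}-1).
$$

Next, $S-P=\sum_j(S_j-P_j)C_j$, where $C_j=\prod_{l<j}P_l\prod_{l>j}S_l$. Each $C_j$ is a contraction that commutes with $\partial_j$ and with frequency truncation in $t_j$. Apply Section 3.2 to $\langle f,(S_j-P_j)C_jQf\rangle$, using Lemma 1 on lines parallel to axis $j$ and the Cauchy–Schwarz inequality in the other variables. Summing over $j$ bounds $\rho$.

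The last assertion follows as in Theorem 1(a), since every $R(\partial_jf)>0$ and $\sum\delta_j^2=o(v)$. ∎

## 8. An example

For the standard normal density, $R(f')=1/(4\sqrt\pi)$, $R(f'')=3/(8\sqrt\pi)$ and

$$
\tau(r)^2\le\pi^{-1}\{r/2+1/(4r)\}e^{-r^2}.
$$

By (2.1), $R(Kf')\ge R(f')-h^2R(f'')/6$. For $h\le1.4$, Theorem 1 therefore gives

$$
\frac{\mathrm{IMSE}_m-\mathrm{IMSE}_\infty}{\delta^2}\ge\frac{0.12}n+0.0059\Big(1-\frac1n\Big)-0.0039\Big(1+\frac1n\Big)>0.002 .
$$

Thus $m=\infty$ is strictly best at each such width, for every sample size and origin. The asymptotically optimal width $h=\{24/(nR(f''))\}^{1/5}$ is in this range once $n\ge22$. At that width, Theorem 5 becomes

$$
\Pr(\mathrm{ISE}_m>\mathrm{ISE}_\infty)=\Phi\{\sqrt n/(2m)\}+o(1).
$$

## 9. Discussion and conclusions

The ASH and its limit differ only in the factors $P$ and $S$, both of which act at the scale of the narrow bins. For this reason the difference between their errors can be found with less smoothness than the expansion (1.1) requires. On the Sobolev scale, the exact univariate thresholds at small bin widths are one derivative for the optimality of $m=\infty$ and two for monotonicity in $m$.

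Theorems 2–5 are univariate, and the counterexample in Theorem 3(b) compares estimators with a common bin width. The optima $M_n(m)$ use knowledge of $f$, including the jump locations in Theorem 4. We have not treated data-based choices or the frequency polygon of the ASH.

## Appendix

**Lemma 1.** *For $u,v\in H^1$,*

$$
|\langle u,(S-P)v\rangle|\le\pi^{-2}\delta^2\|u'\|\,\|v'\|.
$$

*The left side is zero if both spectra lie in $[-\pi/\delta,\pi/\delta]$.*

*Proof.* Poincaré's inequality on each bin gives

$$
0\le\langle u,(I-P)u\rangle=R(u-Pu)\le\pi^{-2}\delta^2R(u').
$$

Averaging over $a$ gives the same bounds for $\langle u,(I-S)u\rangle$. Thus $|\langle u,(S-P)u\rangle|\le\pi^{-2}\delta^2R(u')$, and polarization proves the inequality.

For the second assertion, let $w$ be the product of the centered moving averages of $u$ and $v$ over windows of length $\delta$. Then

$$
\langle u,Pv\rangle=\delta\sum_kw\{a+(k+\tfrac12)\delta\}.
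$$

The function $w$ is integrable, and its Fourier transform vanishes for $|t|\ge2\pi/\delta$. So this continuous periodic function of $a$ has no nonconstant Fourier component. It equals its mean, which is $\langle u,Sv\rangle$. ∎

**Lemma 2.** *Fix $h_0>0$, and read $A=K$ when $m=\infty$. If $f$ is continuous, then $\|f-Af\|$ is bounded away from zero over $h\ge h_0$, all $a$ and all $m$. If $f$ has a jump, the same holds over $m\ge2$.*

*Proof.* We have $\|f\|\,\|f-Af\|\ge\langle f,f-Af\rangle$. The right side is the average integrated squared bias of the constituent histograms.

If $f$ is continuous, choose two adjacent intervals, of total length below $h_0$, on each of which $f$ is nonconstant. For every histogram, one of the two lies in a single bin.

If $f$ jumps at $z$ and $m\ge2$, then $(z-h_0/4,z+h_0/4)$ lies in a single bin for at least a third of the histograms.

On each of these fixed intervals, $f$ is at a positive $L_2$ distance from the constants. ∎
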